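# Fluid Limit of a PS-queue with Routing and Impatience: Stability and Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remerova and Zwart proved that the fluid limit of an overloaded Markovian PS-queue with multistage service and a single impatience rate converges to its invariant point. They asked whether PS-queues with both routing and impatience admit a Lyapunov function. We treat the overloaded Markovian queue with arbitrary open routing and class-dependent impatience rates. If the rates never decrease along a route, we give an explicit Lyapunov function. If they never fall by a factor of more than 2 along a route, all fluid limits converge exponentially fast to the invariant point, and the stationary distributions concentrate there. For a single impatience rate we find the exact exponent. Some restriction on the rates is necessary: we construct multistage queues whose fluid model has a stable periodic orbit and whose stationary distributions give exponentially small mass to a neighbourhood of the unique invariant point.

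*Keywords:* processor sharing, routing, impatience, fluid limits, Lyapunov functions, Hopf bifurcation.

*MSC2020:* Primary 60K25, 60F17; Secondary 34D23, 34C23, 90B22.

## 1 Introduction

A job posted on a freelance website collects applications one at a time, until it has enough of them or its owner loses patience. Remerova and Zwart [13] modelled this by a processor-sharing (PS) queue in which each customer passes through $I$ exponential stages of service and abandons at a rate $\nu$ common to all stages. They showed that in overload the scaled population process has a fluid limit, and that this limit converges to a unique invariant point. Their argument gives no rate of convergence. They also posed the problem of finding a Lyapunov function for a PS-queue with both routing and impatience, and left it open even for their own model.

The willingness of a customer to wait may well change as service progresses. We therefore allow any open Markovian routing between $I$ classes and give class $i$ its own impatience rate $\nu_i>0$. Arrivals are Poisson, service requirements are exponential, and the queue is overloaded. The fluid limit theorem and the uniqueness of the invariant point hold in this generality. To describe the long-run behaviour, let $\kappa\ge1$ be the largest factor by which the impatience rate of a customer can fall along a route. We prove the following.

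- If $\kappa=1$, a weighted relative entropy is a Lyapunov function, and it decays at rate at least $\min_i\nu_i$. This covers the model of [13], and every routing with a common rate $\nu$. For a common rate, the best exponent of convergence of fluid limits is exactly $\nu$.
- If $\kappa\le2$, all fluid limits converge exponentially fast to the invariant point. The fluid approximation then holds uniformly in time and in steady state.
- Without a restriction on $\kappa$, convergence can fail, even for stages in tandem. The invariant point can be unstable, with nearby fluid limits attracted to a periodic orbit. If customers may leave after the first stage, there are such examples at every load $\rho>1$.

So the problem of [13] has a positive answer for the model of that paper and a negative answer in general. We do not claim that the constant 2 is optimal.

The stability proof in [13] rests on Gromoll, Robert and Zwart [6], who prove convergence to equilibrium when each customer draws a service time and a patience time on arrival. Loeser [9] has recently obtained fluid and diffusion limits for a multiclass version of that model without routing. For a common rate $\nu$, convergence of the total population under general routing follows from [6], and our contribution is the Lyapunov function and the exponent. When the rate changes along a route, the patience time depends on how fast the customer is served, which is outside the models of [6, 9]. Routing without impatience is studied by Bramson [3] and by Ben Tahar and Jean-Marie [1]. Perry and Whitt [12] found oscillating fluid limits caused by a switching control in a network. Our examples have one server and no control.

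Several of our techniques have earlier sources. The Lyapunov function is the general relative entropy of Michel, Mischler and Perthame [10] for a linear system frozen at the invariant point; the additional step is to absorb the nonlinear term. For $\kappa\le2$ we combine the upper and lower limit argument of [6] with a splitting of the kind used for mixed monotone systems [14]. After a time change, also used in [6], the fluid model resembles a population model of Gurtin–MacCamy type [7]. The oscillating examples come from reducing it to a distributed-delay version of Wright's equation [15]. The estimate for their stationary distributions follows a familiar idea from random perturbation theory [2, 5].

Section 2 defines the queue. Section 3 introduces the fluid model and states the stability and oscillation theorems. Section 4 states the limit theorems for the queue. The longer proofs occupy Sections 5–7.

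**Notation.** Vectors are boldface columns, $\mathbf e_i$ are the unit vectors, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the $L_1$-norm. A scalar added to a matrix stands for that multiple of the identity. We write $\mathbb R_+:=[0,\infty)$, $\nu_{\min}:=\min_i\nu_i$ and $\nu_{\max}:=\max_i\nu_i$. The Skorokhod space $\mathbf D(\mathbb R_+,\mathbb R_+^I)$ carries the $J_1$-topology, and $\Rightarrow$ denotes weak convergence.

## 2 Stochastic model

**PS-queue with routing and impatience.** Customers of class $i=1,\dots,I$ arrive in a Poisson stream of rate $\lambda_i\ge0$. A server of unit speed is shared equally by everyone present. A customer in class $i$ has an exponential service requirement with parameter $\mu_i>0$ and abandons at rate $\nu_i>0$. On completing this requirement, the customer moves to class $j$ with probability $P_{ij}$ and leaves with the remaining probability. The matrix $P$ has spectral radius less than 1, and all the random elements are independent.

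We speak of *multistage service* when only class 1 has external arrivals, $P_{i,i+1}=1$ for $i<I$, and all other entries of $P$ vanish. The model of [13] is multistage service with $\nu_i\equiv\nu$.

Write $i\to j$ if $(P^k)_{ij}>0$ for some $k\ge0$, and define
$$\kappa:=\max\{\nu_i/\nu_j:\ i\to j\}.$$
Then $1\le\kappa\le\nu_{\max}/\nu_{\min}$.

**The route of a customer.** Put
$$A:=(1-P^{\top})\operatorname{diag}(\boldsymbol\mu),\qquad N:=\operatorname{diag}(\boldsymbol\nu).$$
Let $X(s)$ be the class of an infinitely patient customer who has received $s$ units of service. This is a Markov chain with subgenerator $-A^\top$, and its lifetime $B$ is the total service requirement. We use $\mathbb P_i$ and $\mathbb E_i$ when $X(0)=i$. The means $m_i:=\mathbb E_iB>0$ satisfy $\mathbf m^\top A=\mathbf 1^\top$.

**Dynamic equations.** The population process $\mathbf Q(\cdot)$ is a Markov chain. In state $\mathbf z$ it makes the jump $\mathbf v$ at rate $q_{\mathbf v}(\mathbf z)$, where $0/0:=0$ and
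$$q_{\mathbf e_i}=\lambda_i,\qquad q_{\mathbf e_j-\mathbf e_i}=P_{ij}\frac{\mu_iz_i}{\|\mathbf z\|}\quad(j\ne i),\qquad q_{-\mathbf e_i}=\Big(1-\sum_jP_{ij}\Big)\frac{\mu_iz_i}{\|\mathbf z\|}+\nu_iz_i .$$
With independent unit-rate Poisson processes $\Pi_{\mathbf v}$, independent of the initial state,
$$\mathbf Q(t)=\mathbf Q(0)+\sum_{\mathbf v}\mathbf v\,\Pi_{\mathbf v}\Big(\int_0^tq_{\mathbf v}(\mathbf Q(u))\,du\Big).\tag{1}$$
The drift is
$$\mathbf F(\mathbf z):=\sum_{\mathbf v}\mathbf v\,q_{\mathbf v}(\mathbf z)=\boldsymbol\lambda-\frac{A\mathbf z}{\|\mathbf z\|}-N\mathbf z,\qquad \mathbf F(\mathbf 0)=\boldsymbol\lambda .$$

The following assumption is in force throughout.

**Assumption 1.** The load $\rho:=\mathbf m^\top\boldsymbol\lambda$ exceeds 1. Every class is used: for each $j$ there is an $i$ with $\lambda_i>0$ and $i\to j$.

## 3 Fluid model

We first show that the fluid model is well posed and has one invariant point, and then turn to its long-run behaviour.

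**Definition 1.** A *fluid model solution* (FMS) is a continuous function $\mathbf z:\mathbb R_+\to\mathbb R_+^I$ such that, for all $t>0$, $\mathbf z(t)\ne\mathbf 0$ and
$$\mathbf z'(t)=\mathbf F(\mathbf z(t)).\tag{2}$$

The workload $w:=\mathbf m^\top\mathbf z$ of an FMS satisfies $w'=\rho-1-\sum_im_i\nu_iz_i$. Hence
$$w(0)e^{-\nu_{\max}t}+\frac{\rho-1}{\nu_{\max}}\big(1-e^{-\nu_{\max}t}\big)\le w(t)\le w(0)+\frac{\rho-1}{\nu_{\min}}\big(1-e^{-\nu_{\min}t}\big).\tag{3}$$
So an FMS is bounded, and it is bounded away from zero on $[t_0,\infty)$ for each $t_0>0$, as the definition in [13] requires.

Moreover, $\mathbf z(t)\in(0,\infty)^I$ for $t>0$. Indeed, $z_j(t)=0$ forces $z_j'(t)=0$, so that $\lambda_j=0$ and $z_i(t)=0$ whenever $P_{ij}>0$. Iterating this contradicts Assumption 1.

We will also use the service clock $ds=dt/\|\mathbf z(t)\|$. With a dot for $d/ds$, equation (2) becomes the polynomial system
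$$\dot{\mathbf z}=H\mathbf z-(\mathbf 1^\top\mathbf z)N\mathbf z,\qquad H:=\boldsymbol\lambda\mathbf 1^\top-A.\tag{4}$$

**Lemma 1.** *The matrix $H$ has a simple eigenvalue $\theta>0$ with an eigenvector $\mathbf p\ge\mathbf 0$, $\|\mathbf p\|=1$. All its other eigenvalues have negative real part.*

*Proof.* The function $G(x):=\sum_i\lambda_i\mathbb P_i\{B>x\}$ has Laplace transform $\widehat G(\zeta)=\mathbf 1^\top(\zeta+A)^{-1}\boldsymbol\lambda$. For $\operatorname{Re}\zeta\ge0$ we have $\det(\zeta+A)\ne0$ and
$$\det(\zeta-H)=\det(\zeta+A)\,\big(1-\widehat G(\zeta)\big).$$
On $\mathbb R_+$, $\widehat G$ decreases from $\rho$ to 0, so $\widehat G(\theta)=1$ for one $\theta>0$. Take $\mathbf p:=(\theta+A)^{-1}\boldsymbol\lambda$.

The function $G_1(x):=\int_0^\infty e^{-\theta y}G(x+y)\,dy$ decreases from 1 to 0 and satisfies $G_1'=\theta G_1-G$. Therefore $1-\widehat G(\zeta)=(\zeta-\theta)\widehat G_1(\zeta)$. Now $\widehat G_1(0)>0$, and
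$$\zeta\widehat G_1(\zeta)=\int_0^\infty(1-e^{-\zeta x})\,(-G_1'(x))\,dx$$
has positive real part when $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$. So $\widehat G_1$ has no zeros in the closed right half-plane. ∎

**Theorem 1.** *Each $\mathbf x\in\mathbb R_+^I$ is the initial state of exactly one FMS, denoted by $\Phi_t\mathbf x$. It depends continuously on $\mathbf x$, uniformly on bounded time intervals.*

*Proof.* Section 7 shows, without using this theorem, that subsequential fluid limits exist from every initial state and are FMS's. If $\mathbf x\ne\mathbf 0$, uniqueness holds because $\mathbf F$ is locally Lipschitz away from the origin.

Let $\mathbf x=\mathbf 0$. By (3), $\|\mathbf z(t)\|=O(t)$, so $s=\int_1^tdu/\|\mathbf z(u)\|$ maps $(0,\infty)$ onto $\mathbb R$. In this clock, $\mathbf z$ solves (4) and tends to $\mathbf 0$ as $s\to-\infty$. By Lemma 1, the origin is a hyperbolic equilibrium of (4) with a one-dimensional unstable manifold tangent to $\mathbf p$. Hence exactly two non-zero orbits tend to the origin in backward time, and one of them has $\mathbf 1^\top\mathbf z<0$ near the origin. This determines $\mathbf z$ up to a shift in $s$. The relation $t=\int_{-\infty}^s\|\mathbf z\|\,ds'$ then determines it as a function of $t$.

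Finally, FMS's with bounded initial states are uniformly bounded and uniformly Lipschitz. By (3), their locally uniform limits are FMS's. Continuity follows from the Arzelà–Ascoli theorem and uniqueness. ∎

For $\mathbf v\in\mathbb R_+^I$, define
$$R(\mathbf v):=\mathbf 1^\top(A+\operatorname{diag}\mathbf v)^{-1}\boldsymbol\lambda=\sum_i\lambda_i\,\mathbb E_i\int_0^B\exp\Big(-\int_0^xv_{X(y)}\,dy\Big)dx.\tag{5}$$
This function is continuous. By Assumption 1, it is strictly decreasing in each coordinate.

**Theorem 2.** *There is exactly one constant FMS. It is $\mathbf z^*=K^{-1}\boldsymbol\lambda$, where $K:=A/n^*+N$ and $n^*=\|\mathbf z^*\|$ is the unique positive root of $R(n\boldsymbol\nu)=1$.*

*Proof.* The conditions $\mathbf F(\mathbf z)=\mathbf 0$ and $\|\mathbf z\|=n>0$ are equivalent to $\mathbf z=n(A+nN)^{-1}\boldsymbol\lambda$ and $R(n\boldsymbol\nu)=1$. As $n$ runs from 0 to $\infty$, $R(n\boldsymbol\nu)$ decreases strictly from $\rho$ to 0. ∎

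Define $\mathbf c$ by $\mathbf c^\top K=\mathbf 1^\top$. Equivalently,
$$c_i=\mathbb E_i\int_0^{n^*B}\exp\Big(-\int_0^t\nu_{X(u/n^*)}\,du\Big)dt,\tag{6}$$
which is the mean remaining sojourn time of a class-$i$ customer served at the constant speed $1/n^*$. For $\mathbf z\in\mathbb R_+^I$, put
$$L(\mathbf z):=\sum_{i=1}^Ic_i\Big(z_i\ln\frac{z_i}{z_i^*}-z_i+z_i^*\Big).$$
This function is continuous and non-negative, vanishes only at $\mathbf z^*$, and tends to infinity with $\|\mathbf z\|$.

The next theorem strengthens [13, Theorem 3].

**Theorem 3.**

(a) *If $\kappa=1$, or more generally if $c_i\nu_i\le1$ for all $i$, then every FMS satisfies*
$$\frac{d}{dt}L(\mathbf z(t))\le-\nu_{\min}L(\mathbf z(t)),\qquad t>0.$$

(b) *If $\kappa\le2$, there is an $a>0$ with the following property. For each $M<\infty$ there is a $C<\infty$ such that*
$$\|\Phi_t\mathbf x-\mathbf z^*\|\le Ce^{-at}\qquad\text{for all }t\ge0\text{ and }\|\mathbf x\|\le M.$$

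(c) *If $\nu_i\equiv\nu$, then (b) holds with $a=\nu$, and with no larger $a$.*

The proof is in Section 5. Our second main result shows that (b) is false without a hypothesis on $\kappa$. Call a fluid model *oscillating* if (2) has a non-constant, orbitally asymptotically stable periodic orbit $\Gamma\subset(0,\infty)^I$ whose basin of attraction contains points arbitrarily close to $\mathbf z^*$.

**Theorem 4.**

(a) *There is an overloaded queue with multistage service, with impatience rates taking only two values, whose fluid model is oscillating.*

(b) *Modify multistage service by allowing $0<P_{12}<1$, so that a customer may leave after stage 1. Then for every $\rho_0>1$ there is such a queue with load $\rho_0$ whose fluid model is oscillating.*

The construction is in Section 6. Most customers are in a short first stage. This is followed by many brief stages of high impatience, and then by three long stages of low impatience. A small increase in the population sharply reduces the fraction of customers who survive the middle stages. The long stages feed this reduction back with a delay, and the population overshoots.

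**Remark 1 (Lyapunov functions).** Part (a) of Theorem 3 solves the problem of [13, Remark 1] for a common impatience rate and any routing. For $\kappa\le2$, part (b) supplies the less explicit function $\int_0^\infty\|\Phi_t\mathbf z-\mathbf z^*\|\,dt$. It is continuous, tends to infinity with $\|\mathbf z\|$ by (3), and has derivative $-\|\mathbf z(t)-\mathbf z^*\|$ along FMS's.

In an oscillating model, no function decreases strictly along all non-constant FMS's. Also, since $\mathbf z^*$ is unstable, no continuous function with a strict local minimum at $\mathbf z^*$ is non-increasing along all FMS's.

Our examples have large $I$ and $\kappa$, which we do not estimate. For $I=2$, a quadratic Lyapunov function is stated in [13] with no restriction on the rates.

## 4 Fluid limit theorem

Consider a family of queues indexed by $r>0$. In the $r$-th queue the impatience rates are $\nu_i/r$, while $\boldsymbol\lambda$, $\boldsymbol\mu$ and $P$ are fixed. Put
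$$\overline{\mathbf Q}^r(t):=\mathbf Q^r(rt)/r.$$

**Theorem 5.** *If $\overline{\mathbf Q}^r(0)\Rightarrow\mathbf z(0)$, a random vector, then $\overline{\mathbf Q}^r(\cdot)\Rightarrow\Phi_\cdot\,\mathbf z(0)$ in $\mathbf D(\mathbb R_+,\mathbb R_+^I)$.*

The chain $\mathbf Q^r$ is irreducible. Its total population is dominated by an $M/M/\infty$ queue with arrival rate $\|\boldsymbol\lambda\|$ and service rate $\nu_{\min}/r$. Hence $\overline{\mathbf Q}^r$ has a unique stationary distribution $\pi^r$. Theorems 3 and 4 have the following consequences for the queue itself.

**Theorem 6.**

(a) *Let $\kappa\le2$. If the initial states are deterministic and $\overline{\mathbf Q}^r(0)\to\mathbf x$, then for every $\varepsilon>0$,*
$$\sup_{t\ge0}\mathbb P\big\{\|\overline{\mathbf Q}^r(t)-\Phi_t\mathbf x\|>\varepsilon\big\}\to0\qquad\text{as }r\to\infty.$$
*Moreover, $\pi^r$ converges weakly to the point mass at $\mathbf z^*$.*

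(b) *If the fluid model is oscillating, there are a neighbourhood $U$ of $\mathbf z^*$ and an $a>0$ such that $\pi^r(U)\le e^{-ar}$ for all large $r$.*

Both theorems are proved in Section 7.

## 5 Proof of Theorem 3

Put
$$\alpha_i:=\min\{\nu_j:\ i\to j\},\qquad\eta_i:=\nu_i-\alpha_i,\qquad\gamma_i:=c_i\nu_i .$$
Then $\alpha_{X(s)}$ is non-decreasing in $s\in[0,B)$, and $0\le\eta_i\le(\kappa-1)\alpha_i$. By (6), $0<c_i<1/\alpha_i$, and so
$$0<\gamma_i<\kappa.\tag{7}$$

**The entropy inequality.** Let $h(x):=x\ln x-x+1\ge0$. For $\mathbf z\in(0,\infty)^I$, write $x_i:=z_i/z_i^*$ and $y:=\|\mathbf z\|/n^*$. Then $L(\mathbf z)=\sum_ic_iz_i^*h(x_i)$ and $\partial L/\partial z_i=c_i\ln x_i$. We claim that, with no condition on $\kappa$,
$$\nabla L(\mathbf z)^\top\mathbf F(\mathbf z)\le-\sum_iz_i^*\Big[(1-\gamma_i)\,h(x_i/y)+\gamma_ih(x_i)+\gamma_ix_i\,h(1/y)\Big].\tag{8}$$

Start from
$$y\mathbf F(\mathbf z)=(y\boldsymbol\lambda-K\mathbf z)-(y-1)N\mathbf z.\tag{9}$$
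Since $K\mathbf z^*=\boldsymbol\lambda$,
$$(y\boldsymbol\lambda-K\mathbf z)_i=\lambda_i(y-x_i)+\sum_{j\ne i}(-K_{ij})z_j^*(x_j-x_i).$$
Here $-K_{ij}\ge0$ for $j\ne i$. By convexity, $(\xi-x_i)\ln x_i\le h(\xi)-h(x_i)$ for every $\xi>0$. Using this and $K\mathbf z^*=\boldsymbol\lambda$ once more, we get
$$(y\boldsymbol\lambda-K\mathbf z)_i\ln x_i\le\lambda_ih(y)-\sum_jK_{ij}z_j^*h(x_j).$$
Multiply by $c_i$ and sum over $i$. As $\mathbf c^\top K=\mathbf 1^\top$ and $\mathbf c^\top\boldsymbol\lambda=n^*$, the right-hand side becomes
$$-\sum_jz_j^*\big(h(x_j)-h(y)\big)=-y\sum_jz_j^*\,h(x_j/y).$$
The equality uses $h(x)-h(y)=y\,h(x/y)+(x-y)\ln y$ and $\sum_jz_j^*(x_j-y)=0$. Now (9) yields
$$y\,\nabla L^\top\mathbf F\le-\sum_iz_i^*\big[y\,h(x_i/y)+\gamma_i(y-1)x_i\ln x_i\big].$$
Inequality (8) follows from the identity
$$(y-1)\,x\ln x=y\big[h(x)+x\,h(1/y)-h(x/y)\big].$$

**Proof of (a).** By (7), $\kappa=1$ implies $\gamma_i\le1$ for all $i$. Whenever this holds, all three terms in the bracket of (8) are non-negative. Keeping only the middle one gives
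$$\nabla L^\top\mathbf F\le-\sum_i\nu_ic_iz_i^*h(x_i)\le-\nu_{\min}L.$$

**Proof of (b): local stability.** Write $x_i=1+\xi_i$ and $y=1+\xi_0$. Up to an error $O(\|\mathbf z-\mathbf z^*\|^3)$, the bracket in (8) equals
$$\tfrac12(\xi_i^2+\xi_0^2)-(1-\gamma_i)\xi_i\xi_0\ \ge\ \tfrac12\big(1-|1-\gamma_i|\big)\xi_i^2 .$$
By (7), $|1-\gamma_i|<1$. Near $\mathbf z^*$, the function $L$ is comparable to $\|\mathbf z-\mathbf z^*\|^2$. So there are $a,l_0>0$ such that $\nabla L^\top\mathbf F\le-2aL$ on $O:=\{L<l_0\}$. The open set $O$ is forward invariant, and the bound in (b) holds for initial states in $O$.

**Proof of (b): global attraction.** Take any FMS, and put $n(t):=\|\mathbf z(t)\|$ and $S(u,t):=\int_u^tdv/n(v)$. Regard (2) as the linear equation $\mathbf z'=\boldsymbol\lambda-(A/n(t)+N)\mathbf z$. Variation of constants and the Feynman–Kac formula give, for $t\ge t_0>0$,
$$n(t)=\sum_iz_i(t_0)\,\sigma_i(t_0,t)+\sum_i\lambda_i\int_{t_0}^t\sigma_i(u,t)\,du,\tag{10}$$
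where
$$\sigma_i(u,t):=\mathbb E_i\Big[1_{\{S(u,t)<B\}}\exp\Big(-\int_u^t\nu_{X(S(u,v))}\,dv\Big)\Big].$$
Since $\sigma_i(u,t)\le e^{-\nu_{\min}(t-u)}$, the first sum in (10) tends to 0.

Suppose that $0<n_-\le n(\cdot)\le n_+$ on $[t_0,\infty)$. For $t_0\le u\le t$, put $x:=(t-u)/n_+$, so that $x\le S(u,t)$. On the event $\{S(u,t)<B\}$, monotonicity of $\alpha_{X(\cdot)}$ gives
$$\int_u^t\alpha_{X(S(u,v))}\,dv\ge\int_u^t\alpha_{X((v-u)/n_+)}\,dv=n_+\int_0^x\alpha_{X(s)}\,ds .$$
On the same event, the substitution $s=S(u,v)$ gives
$$\int_u^t\eta_{X(S(u,v))}\,dv\ge n_-\int_0^{S(u,t)}\eta_{X(s)}\,ds\ge n_-\int_0^x\eta_{X(s)}\,ds .$$
Hence
$$\sigma_i(u,t)\le\mathbb E_i\Big[1_{\{x<B\}}\exp\Big(-\int_0^x(n_+\boldsymbol\alpha+n_-\boldsymbol\eta)_{X(s)}\,ds\Big)\Big].$$
By (10) and (5),
$$\overline n:=\limsup_{t\to\infty}n(t)\le n_+R(n_+\boldsymbol\alpha+n_-\boldsymbol\eta).$$

For a lower bound, take $x:=(t-u)/n_-\ge S(u,t)$. On $\{x<B\}$ we have $S(u,t)<B$, and the same two steps bound the $\alpha$-integral above by $n_-\int_0^x\alpha_{X(s)}ds$ and the $\eta$-integral above by $n_+\int_0^x\eta_{X(s)}ds$. Thus
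$$\underline n:=\liminf_{t\to\infty}n(t)\ge n_-R(n_-\boldsymbol\alpha+n_+\boldsymbol\eta).$$

By (3), $0<\underline n\le\overline n<\infty$. Taking $t_0$ large, we may let $n_-\uparrow\underline n$ and $n_+\downarrow\overline n$, which gives
$$R(\overline n\boldsymbol\alpha+\underline n\boldsymbol\eta)\ \ge\ 1\ \ge\ R(\underline n\boldsymbol\alpha+\overline n\boldsymbol\eta).\tag{11}$$
The first argument minus the second is $(\overline n-\underline n)(\boldsymbol\alpha-\boldsymbol\eta)$. The vector $\boldsymbol\alpha-\boldsymbol\eta$ is non-negative because $\kappa\le2$. It is non-zero because $\eta_i=0$ when $\nu_i=\nu_{\min}$. As $R$ is strictly decreasing in each coordinate, (11) forces $\overline n=\underline n$, and then $\overline n=n^*$.

Consequently $\mathbf z'=-K(\mathbf z-\mathbf z^*)+o(1)$. The eigenvalues of $K$ have positive real part, so $\mathbf z(t)\to\mathbf z^*$.

The sets $\{\mathbf x:\Phi_t\mathbf x\in O\}$ therefore cover $\mathbb R_+^I$. They increase with $t$ and are relatively open by Theorem 1. One of them contains the compact set $\{\|\mathbf x\|\le M\}$, and (b) follows from the local bound and (3).

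**Proof of (c).** Now $\theta=\nu n^*$ and $\mathbf p=\mathbf z^*/n^*$ in Lemma 1, and $\mathbf F(\mathbf z)=H\mathbf z/\|\mathbf z\|-\nu\mathbf z$. The Jacobian at $\mathbf z^*$ is
$$J=(H-\theta\mathbf p\mathbf 1^\top)/n^*-\nu .$$
The matrix $H-\theta\mathbf p\mathbf 1^\top$ annihilates $\mathbf p$ and acts as $H$ on the quotient $\mathbb R^I/\mathbb R\mathbf p$. By Lemma 1, $-\nu$ is thus a simple eigenvalue of $J$, and all the others have smaller real part. So $\|e^{Jt}\|=O(e^{-\nu t})$.

Put $\phi(t):=e^{\nu t}\|\mathbf z(t)-\mathbf z^*\|$. Use variation of constants from time 1, and bound one factor of the quadratic remainder by (b). This gives
$$\phi(t)\le C'+C'\int_1^te^{-au}\phi(u)\,du,\qquad t\ge1,$$
with $C'$ uniform over $\|\mathbf z(0)\|\le M$. By Gronwall's inequality, $\phi$ is uniformly bounded.

No larger exponent is possible, because $(1-e^{-\nu t})\mathbf z^*$ is an FMS (cf. [6] for the total mass). ∎

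## 6 Proof of Theorem 4

By a *triple* of a smooth vector field we mean a hyperbolic equilibrium, a hyperbolic attracting periodic orbit, and an orbit that tends to the former in backward time and to the latter in forward time. We find a triple in a four-dimensional system and transfer it to (4). Three classical results are needed.

**(H) Hopf bifurcation** [8, Chapters 3 and 5]. Let $\dot{\boldsymbol\xi}=\mathbf f(\boldsymbol\xi,\beta)$ be smooth, with $\mathbf f(\mathbf 0,\beta)=\mathbf 0$. Let $J,\mathbf f_2,\mathbf f_3$ be the first three derivatives in $\boldsymbol\xi$ at $(\mathbf 0,\beta_0)$. Suppose that $J$ has simple eigenvalues $\pm\mathrm i\omega$, $\omega>0$, whose real part has positive derivative in $\beta$, and that all other eigenvalues have negative real part. Choose $\mathbf a,\mathbf b$ with $J\mathbf a=\mathrm i\omega\mathbf a$, $\mathbf b^\top J=\mathrm i\omega\mathbf b^\top$ and $\mathbf b^\top\mathbf a=1$. Suppose that
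$$\ell:=\operatorname{Re}\,\mathbf b^\top\Big[\mathbf f_3(\mathbf a,\mathbf a,\bar{\mathbf a})-2\mathbf f_2\big(\mathbf a,J^{-1}\mathbf f_2(\mathbf a,\bar{\mathbf a})\big)+\mathbf f_2\big(\bar{\mathbf a},(2\mathrm i\omega-J)^{-1}\mathbf f_2(\mathbf a,\mathbf a)\big)\Big]<0 .$$
Then for $\beta$ slightly above $\beta_0$ there is a triple with equilibrium $\mathbf 0$, and it shrinks to $\mathbf 0$ as $\beta\downarrow\beta_0$.

**(P) Persistence** [11, Chapters 2 and 3]. If a triple lies in the interior of a compact set $D$, then every vector field sufficiently $C^1$-close on $D$ has a triple in the interior of $D$. This is because the equilibrium, its local unstable manifold and the periodic orbit vary continuously, while a fixed neighbourhood of the periodic orbit stays in its basin.

**(F) Fenichel's theorem** [4]. Consider a smooth system $\dot{\boldsymbol\xi}=\mathbf f(\boldsymbol\xi,\mathbf y,\delta)$, $\delta\dot{\mathbf y}=\mathbf g(\boldsymbol\xi,\mathbf y,\delta)$. Suppose that $\mathbf g(\cdot,\cdot,0)$ vanishes on a smooth graph $\mathbf y=\mathbf Y_0(\boldsymbol\xi)$ over a neighbourhood of a closed ball $D$, and that the eigenvalues of $\partial_{\mathbf y}\mathbf g$ on this graph have negative real part. Then for small $\delta>0$ there is a locally invariant, exponentially attracting graph $\mathbf y=\mathbf Y_\delta(\boldsymbol\xi)$, with $\mathbf Y_\delta\to\mathbf Y_0$ in $C^1(D)$. A hyperbolic attracting periodic orbit of the flow on this graph, lying over the interior of $D$, is orbitally asymptotically stable in the full system.

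**A limiting system.** Write $V:=v_1+v_2+v_3$ and consider
$$\dot u=\beta V,\qquad\dot v_1=e^{-u}-1-v_1,\qquad\dot v_2=v_1-v_2,\qquad\dot v_3=v_2-v_3.\tag{12}$$
The characteristic polynomial at the origin is
$$\chi(\zeta)=\zeta(1+\zeta)^3+\beta\psi(\zeta),\qquad\psi(\zeta):=\zeta^2+3\zeta+3 .$$
At $\beta_0=8/3$ it factors as $(\zeta^2+3)(\zeta^2+3\zeta+8/3)$. So $\omega=\sqrt3$, and the other two roots have negative real part. We have $\psi(\mathrm i\omega)=3\mathrm i\omega$ and $\chi'(\mathrm i\omega)=2\mathrm i\omega(3\mathrm i\omega-1/3)$. The critical root therefore moves with velocity
$$\frac{d\zeta}{d\beta}=-\frac{\psi(\mathrm i\omega)}{\chi'(\mathrm i\omega)}=\frac{9(1+9\mathrm i\omega)}{488},$$
whose real part is positive.

The nonlinear part of (12) is $(u^2/2-u^3/6+\cdots)\,\mathbf e$, where $\mathbf e$ is the unit vector in the direction of $v_1$. The $u$-coordinate of $(\zeta-J)^{-1}\mathbf e$ is $T(\zeta):=\beta_0\psi(\zeta)/\chi(\zeta)$. Normalise $\mathbf a$ to have $u$-coordinate 1. Then $\mathbf b^\top\mathbf e$ is the residue of $T$ at $\mathrm i\omega$, and
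$$\ell=\operatorname{Re}\big[\mathbf b^\top\mathbf e\,\big(-1+2T(0)+T(2\mathrm i\omega)\big)\big].$$
The quantities involved are
$$\mathbf b^\top\mathbf e=-\frac{3(1+9\mathrm i\omega)}{61},\qquad T(0)=1,\qquad1+T(2\mathrm i\omega)=1+\frac{-24+16\mathrm i\omega}{84-54\mathrm i\omega}=\frac{933+4\mathrm i\omega}{1317}.$$
Hence
$$\ell=-\frac{3\,(933-108)}{61\cdot1317}<0 .$$
By (H), we can fix $\beta>8/3$ so that (12) has a triple in the interior of the closed Euclidean ball $D$ of radius $1/2$ about the origin.

**A reduced queue.** For an integer $k\ge2$ and $\varepsilon\in(0,1/3)$, put
$$\lambda:=\frac{2\beta}{k\varepsilon},\qquad\mu:=\frac{\lambda}{1-3\varepsilon},\qquad p:=\frac{2^k\varepsilon}{\lambda}=\frac{k\,2^{k-1}\varepsilon^2}{\beta}.$$
With $n:=z_1+d_1+d_2+d_3$, consider
$$\dot z_1=\lambda n-\mu z_1,\qquad\dot d_1=\frac{p\mu z_1}{(1+n)^k}-d_1,\qquad\dot d_2=d_1-d_2,\qquad\dot d_3=d_2-d_3.\tag{13}$$
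Substitute
$$z_1=(1-3\varepsilon)(1+2u/k),\qquad d_j=\varepsilon(1+v_j).\tag{14}$$
These four quantities are positive on $D$, and $n=1+2(1-3\varepsilon)u/k+\varepsilon V$. The equations for $v_2$ and $v_3$ are those of (12). The other two become
$$\dot u=\frac{\beta}{1-3\varepsilon}\Big(V-\frac{6u}k\Big),\qquad\dot v_1=\Big(1+\frac{2u}k\Big)\Big(1+\frac{(1-3\varepsilon)u}k+\frac{\varepsilon V}2\Big)^{-k}-1-v_1 .$$
As $k\to\infty$ with $k\varepsilon\to0$, this vector field converges to that of (12) in $C^1(D)$.

For part (a), take $\varepsilon=(2^{1-k}\beta/k)^{1/2}$, so that $p=1$. For part (b), take $\varepsilon=(\rho_0-1)/(3(2^k-1))$, so that $p\to0$. In both cases $k\varepsilon\to0$. By (P), we can fix $k$ so large that (13) has a triple in the interior of $D$, and that $p<1$ in case (b). Note that
$$\lambda(1/\mu+3p)=1+3\varepsilon(2^k-1).\tag{15}$$
This number exceeds 1, and in case (b) it equals $\rho_0$.

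**The full queue.** Let $I=k+4$, $P_{12}=p$, and $P_{i,i+1}=1$ for $2\le i<I$, with all other entries of $P$ zero. For $\delta>0$, put
$$(\mu_i,\nu_i)=\begin{cases}(\mu,\ \delta),&i=1,\\(1/\delta,\ 1/\delta),&2\le i\le k+1,\\(1,\ \delta),&k+2\le i\le k+4.\end{cases}$$
Customers arrive only to class 1, at rate
$$\lambda_1:=\lambda\,\frac{1/\mu+3p}{1/\mu+3p+kp\delta}.$$
The load then equals (15) for every $\delta$, and Assumption 1 holds.

Write $z_{1+l}=\delta y_l$ for $1\le l\le k$, and $z_{k+1+j}=d_j$ for $1\le j\le3$. With $n=z_1+\sum_jd_j+\delta\sum_ly_l$ and $y_0:=p\mu z_1$, system (4) reads
$$\begin{aligned}
\dot z_1&=\lambda_1n-\mu z_1-\delta nz_1,\\
\delta\dot y_l&=y_{l-1}-(1+n)y_l,&&1\le l\le k,\\
\dot d_1&=y_k-d_1-\delta nd_1,\\
\dot d_j&=d_{j-1}-d_j-\delta nd_j,&&j=2,3.
\end{aligned}$$
Use the coordinates (14) for the slow variables. At $\delta=0$, the right-hand sides of the fast equations vanish on the graph $y_l=p\mu z_1(1+n)^{-l}$. Their Jacobian in $(y_1,\dots,y_k)$ is triangular, with diagonal entries $-(1+n)<0$. On this graph the slow equations are exactly (13).

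By (F), for small $\delta$ there is a locally invariant graph on which the vector field is $C^1$-close to (13). By (P), this field has a triple over the interior of $D$. By (F) again, its periodic orbit $\Gamma$ is orbitally asymptotically stable for (4).

For small $\delta$ the graph lies in $(0,\infty)^I$, where (2) and (4) have the same oriented orbits. By Theorem 2, the equilibrium of the triple is $\mathbf z^*$. The connecting orbit lies in the basin of $\Gamma$ and accumulates at $\mathbf z^*$. So the fluid model is oscillating. ∎

## 7 Proofs of Theorems 5 and 6

The jump rates of the $r$-th queue in state $\mathbf Q$ are $q_{\mathbf v}(\mathbf Q/r)$. So (1) gives
$$\overline{\mathbf Q}^r(t)=\overline{\mathbf Q}^r(0)+\int_0^t\mathbf F(\overline{\mathbf Q}^r(u))\,du+\mathbf M^r(t),\tag{16}$$
where
$$\mathbf M^r(t):=\sum_{\mathbf v}\mathbf v\,\widetilde\Pi^r_{\mathbf v}\Big(\int_0^tq_{\mathbf v}(\overline{\mathbf Q}^r(u))\,du\Big),\qquad\widetilde\Pi^r_{\mathbf v}(u):=\frac{\Pi_{\mathbf v}(ru)}r-u .$$
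We write $\mathbb P^r_{\mathbf z}$ for the law of $\overline{\mathbf Q}^r$ started from a state $\mathbf z\in r^{-1}\mathbb Z_+^I$.

**Proof of Theorem 5.** The population is at most its initial value plus the number of arrivals. Hence $\sup_{t\le T}\|\overline{\mathbf Q}^r(t)\|$ is tight for each $T$. The rates are bounded on bounded sets, so the functional law of large numbers gives $\mathbf M^r\Rightarrow\mathbf 0$. As $\mathbf F$ is also bounded on bounded sets, (16) shows that the family is tight with continuous limits.

Let $\mathbf z(\cdot)$ be a subsequential limit. By the Skorokhod representation theorem, we may assume that the convergence is almost sure and locally uniform. The inequality $\mathbf m^\top\mathbf F(\mathbf x)\ge\rho-1-\nu_{\max}\mathbf m^\top\mathbf x$ holds on all of $\mathbb R_+^I$, including the origin. Therefore $w=\mathbf m^\top\mathbf z$ satisfies
$$w(t)-w(s)\ge\int_s^t\big(\rho-1-\nu_{\max}w(u)\big)\,du,\qquad s\le t .$$
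If $w(t)=0$ for some $t>0$, then for $s$ just below $t$ the right-hand side is positive and the left-hand side is not. So $\mathbf z(t)\ne\mathbf 0$ for all $t>0$.

Since $\mathbf F$ is continuous away from the origin, bounded convergence in (16) gives $\mathbf z(t)=\mathbf z(0)+\int_0^t\mathbf F(\mathbf z(u))\,du$. Thus $\mathbf z$ is an FMS. The uniqueness in Theorem 1 identifies the limit. ∎

**Proof of Theorem 6(a).** Comparison with the $M/M/\infty$ queue gives
$$\mathbb E\|\overline{\mathbf Q}^r(t)\|\le\|\overline{\mathbf Q}^r(0)\|+\|\boldsymbol\lambda\|/\nu_{\min}.$$
Fix $\varepsilon'>0$. Choose $M$ so that $\|\Phi_t\mathbf x\|\le M$ and $\mathbb P\{\|\overline{\mathbf Q}^r(t)\|>M\}\le\varepsilon'$ for all $t$ and all large $r$. By Theorem 3(b), choose $T$ so that $\|\Phi_T\mathbf z-\mathbf z^*\|\le\varepsilon/3$ whenever $\|\mathbf z\|\le M$. Theorems 1 and 5, applied along convergent sequences of initial states, show that
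$$\sup_{\|\mathbf z\|\le M}\mathbb P^r_{\mathbf z}\big\{\|\overline{\mathbf Q}^r(T)-\Phi_T\mathbf z\|>\varepsilon/3\big\}\to0 .$$
The Markov property at time $t-T$ now bounds the probability in (a) by $\varepsilon'+o(1)$, uniformly in $t\ge T$. Theorem 5 covers $t\le T$. This proves the first assertion. The second follows from it by letting $t\to\infty$ for fixed $r$, and then $r\to\infty$. ∎

**Proof of Theorem 6(b).** We compare the probability of leaving a neighbourhood of $\Gamma$ with that of reaching it from near $\mathbf z^*$.

*Leaving the periodic orbit.* Choose $d>0$ so that the compact set $W:=\{\mathbf z:\operatorname{dist}(\mathbf z,\Gamma)\le2d\}$ lies in $(0,\infty)^I$ and in the basin of $\Gamma$. In particular, $\mathbf z^*\notin W$. Attraction is uniform on compact subsets of the basin. So there is a $T>0$ with $\operatorname{dist}(\Phi_T\mathbf z,\Gamma)\le d$ for all $\mathbf z\in W$.

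On a compact neighbourhood of $\{\Phi_t\mathbf z:\mathbf z\in W,\ t\le T\}$ in $(0,\infty)^I$, the drift is Lipschitz and the rates are bounded by some $C$. Apply Gronwall's inequality to (16), stopped on leaving this neighbourhood. There is then a $d'>0$ such that, from any state in $W$, the event $\overline{\mathbf Q}^r(T)\notin W$ implies
$$\max_{\mathbf v}\sup_{u\le CT}|\widetilde\Pi^r_{\mathbf v}(u)|>d' .$$
By the exponential maximal inequality for Poisson processes, this has probability at most $e^{-3ar}$ for some $a>0$ and all large $r$. By the Markov property,
$$\mathbb P^r_{\mathbf z}\{\overline{\mathbf Q}^r(kT)\notin W\}\le k\,e^{-3ar},\qquad\mathbf z\in W,\quad k\ge1.\tag{17}$$

*Leaving the invariant point.* There are a neighbourhood $U_0$ of $\mathbf z^*$ and constants $0<b_0\le b_1$ such that, on $U_0$, each rate $q_{\mathbf v}$ that is not identically zero is at least $b_0$, and the sum of the rates is at most $b_1$. Let $U$ be the open ball of radius $\varepsilon$ about $\mathbf z^*$. Take $\varepsilon$ so small that $U\cap W=\emptyset$, that $U_0$ contains the ball of radius $(2I+1)\varepsilon$ about $\mathbf z^*$, and that
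$$(b_0/b_1)^{2I\varepsilon}\ge e^{-a},\qquad2I\varepsilon/b_0\le1/2 .$$
Pick $\mathbf x\in U$ in the basin of $\Gamma$, and states $\mathbf x^r\in U$ converging to $\mathbf x$.

A customer of any class can be removed in one jump, by abandonment. By Assumption 1, a customer of any class can be added in at most $I$ jumps, by an arrival followed by routing. So each state $\mathbf z\in U$ is joined to $\mathbf x^r$ by a path of at most $2I\varepsilon r$ jumps, and this path stays in $U_0$. The chain follows it with probability at least $e^{-ar}$. Given that it does, the scaled time taken has mean at most $2I\varepsilon/b_0$, and so is at most 1 with probability at least $1/2$.

Choose an integer $k\ge1/T$ such that $\operatorname{dist}(\Phi_t\mathbf x,\Gamma)\le d$ for $t\ge kT-1$. By Theorem 5, for large $r$ the process started at $\mathbf x^r$ lies in $W$ throughout $[kT-1,kT]$ with probability at least $1/2$. The strong Markov property gives
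$$\mathbb P^r_{\mathbf z}\{\overline{\mathbf Q}^r(kT)\in W\}\ge\tfrac14e^{-ar},\qquad\mathbf z\in U.\tag{18}$$

*Balance.* For the stationary process,
$$\mathbb P\{\overline{\mathbf Q}^r(0)\notin W,\ \overline{\mathbf Q}^r(kT)\in W\}=\mathbb P\{\overline{\mathbf Q}^r(0)\in W,\ \overline{\mathbf Q}^r(kT)\notin W\}.$$
By (18), the left-hand side is at least $\frac14e^{-ar}\pi^r(U)$. By (17), the right-hand side is at most $ke^{-3ar}$. Hence $\pi^r(U)\le4ke^{-2ar}\le e^{-ar}$ for all large $r$. ∎
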